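# Mind the Difficulty: How Fast Can a Coin React Without Rewarding Smart Mining?

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart miner switches its hardware off in order to mine more cheaply after the difficulty drops. We ask how fast a coin can react to changes in hash power if it must keep its issuance schedule and must not reward such switching. Our model has Poisson block arrivals, a fixed block reward, an accurate clock, a bounded range of hash rates, and no forks.

We give a difficulty rule under which no adaptive strategy of a miner of any size, facing steady rivals, beats the best constant hash rate by more than $\varepsilon$ block rewards per block interval in the long run. For each fixed $\lambda\in[\frac12,\frac32]\setminus\{1\}$, and whatever the miners do, the rule with high probability keeps the block rate from passing $\lambda$ times its target in any given window of length at least
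$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\lambda\ln\lambda-\lambda+1}.$$
This is optimal, including the leading constant, among all rules that keep the schedule. The lower bound needs a miner whose best constant rate is neither zero nor its full capacity, and a range that allows a change by a factor slightly beyond $\lambda$. The real-time exponential rule ASERT needs windows of length $\Omega(1/\varepsilon)$.

## 1 Introduction

A proof of work coin cannot observe its hash power. It infers it from block times and sets the difficulty accordingly. Since miners pay for electricity and may stop whenever they like, they control the data on which this inference rests.

Goren and Spiegelman [6] turned this observation into the *smart* and *smarter mining* strategies. A miner idles, fully or partly, in every second Bitcoin epoch and collects the lower difficulty in the following one. The other miners benefit as well, so none of them resists, and the coin is left with less protection during the idle epochs. Their paper closes by attributing the problem to the use of a discrete mechanism in place of a continuous market adjustment. This raises a design question: how much of the problem is Bitcoin's, and how much is shared by every difficulty rule?

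One part is unavoidable. If issuance is fixed, a large miner may gain by *permanently* running less hardware, as any large producer may. We therefore compare a strategy with the miner's best *constant* hash rate, and call the difference the *gain* from switching. A coin can make this gain small by adjusting very slowly, but then it cannot cope when hash power really changes. The question is the tradeoff between gain and reaction time.

We determine this tradeoff to first order, in the model of Section 3. Write $I(\lambda)=\lambda\ln\lambda-\lambda+1$.

- **A new rule.** The *evidence rule* keeps the long-run issuance exact and limits the gain to $\varepsilon$. It corrects a block rate that is off by a fixed factor $\lambda\in[\frac12,\frac32]\setminus\{1\}$ within time $(1+o(1))\ln(1/\varepsilon)/I(\lambda)$. One rule serves all these $\lambda$, and it knows nothing about the miners' sizes or costs.
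- **A matching lower bound.** Consider a miner whose best constant rate is interior, in a range that permits such a change of hash power. No rule that keeps the schedule and limits this miner's gain to $\varepsilon$ reacts faster to first order. With a finite reaction time, the gain is never zero.
- **Equilibrium.** Under the evidence rule, constant mining at the rates of the static contest is an $\varepsilon$-Nash equilibrium against all adaptive deviations. The difficulty also stays nearly constant when price-taking miners enter and leave.

Instability of difficulty adjustment has been studied from several sides. Fiat, Karlin, Koutsoupias and Papadimitriou [5] showed that under Bitcoin's rule, unless there are very few miners, pure equilibria either oscillate or do not exist. Meshkov, Chepurnoy and Jansen [12] studied coin hopping. Noda, Okumura and Hashimoto [13] showed that Bitcoin's rule fails when hash supply is elastic, and Kim and Seo [10] related instability to mining gaps.

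The closest remedy is the exponential rule, due to Lundeberg and to Ilie, Werner, Stewart and Knottenbelt [8], who derive it from exponential smoothing and test it by simulation. Section 4.5 shows that in its real-time form it needs reaction time $\Omega(1/\varepsilon)$, so our improvement is exponential. Bonded Mining [2] uses a statistical test, but relies on commitments and collateral from the miners. To our knowledge, neither a rule with the guarantees above nor a lower bound of this kind was known.

Several ingredients come from elsewhere. Our statistics are Page's CUSUM statistics [14]. The expression $\ln(1/\varepsilon)/I$ is familiar from Lorden's bound for change detection [11], with $\varepsilon$ the false alarm rate, and our lower bound uses the same change-of-measure idea. Kapralov and Panigrahy [9] showed that a predictor can follow trends while risking only an exponentially small loss. Ruling out profitable round trips is the approach of Huberman and Stanzl to price impact [7]. In our setting a strategic party generates the observations, and the rule's output feeds back into them. The results say that, to first order, this costs nothing beyond the statistical delay.

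Section 2 reviews difficulty adjustment and Section 3 sets up the model and states the main theorem. Section 4 proves it. Section 5 treats equilibrium and security, and Section 6 discusses limitations.

## 2 Difficulty adjustment overview

The difficulty is the expected number of hashes needed to find a block. With a fixed block reward, its inverse is the revenue per hash. A difficulty rule thus posts the price at which the coin buys hashes.

Bitcoin holds this price fixed for 2016 blocks and then resets it from the duration of the epoch. A miner can therefore move the price a long way without facing the new price while doing so.

The exponential rule has no epochs. It multiplies the difficulty by $e^{1/N}$ at each block and lets it decay at rate $1/N$ in between. A smaller $N$ gives a faster reaction, but also a larger response to mere luck. That response is predictable, and a miner can trade against it.

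A natural repair is to adjust slowly until a statistical test reports a change, and then to adjust quickly. The danger is that a miner may trigger the test on purpose and profit from the correction. Our rule avoids this by making the correction *proportional to the test's likelihood ratio*. A miner who builds up the evidence then pays in advance for almost everything it can later collect.

## 3 Model and Definitions

The unit of time is the target block interval, and each block pays one unit. Let $B_t$ be the number of blocks up to time $t$. A *rule* sets a difficulty $D_t>0$ as a function of $t$ and of the block times before $t$. If the total hash rate is $H_t$, blocks arrive with intensity
$$\rho_t=H_t/D_t .$$
Each block goes to a miner with probability proportional to its hash rate, and is published at once with its true time.

Fix a range $[H_{\rm lo},H_{\rm hi}]\subset(0,\infty)$ that contains the initial difficulty $D_0$, and let $\Lambda=H_{\rm hi}/H_{\rm lo}$. A hash rate process is *admissible* if it is predictable and takes values in this range. It may depend on the whole past and on private randomness. We consider rules for which $\mathbb E B_t<\infty$ under admissible processes. We write
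$$\langle f\rangle_T=\frac1T\,\mathbb E\int_0^T f_t\,dt,\qquad\text{so that}\quad\langle\rho\rangle_T=\mathbb E B_T/T .$$

**Miners.** As in [6], a miner has a capacity $m$, a variable cost $c>0$ per hash, and a fixed cost. The fixed cost does not affect comparisons between strategies, and we drop it. The miner chooses $h_t\in[0,m]$ adaptively, and its utility is
$$u=\liminf_{T\to\infty}\langle h/D-ch\rangle_T .$$
A *market* consists of such a miner and rivals of constant total rate $M_0>0$, with $[M_0,M_0+m]$ inside the range. A strategy is *steady* if $h_t$ is constant. When blocks arrive at long-run rate one, a steady strategy earns
$$V(h)=\frac{h}{M_0+h}-ch .$$
Let $V^*=\max_{[0,m]}V$. The miner is *interior* if this maximum is attained in $(0,m)$. The total hash rate at the maximum is then $H^*=\sqrt{M_0/c}$.

In the break-even economy of [6], let $x$ be the miner's share of the total capacity $M$, and let $y$ be the fixed share of its costs. Then $c=(1-y)/M$, and the miner is interior exactly when $x>y$. This is also the condition under which the smarter mining profit computed in [6] can be made positive.

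**Robustness.** The *gain* in a market is the supremum of $u$ over all strategies minus its supremum over steady strategies. A rule is *$\varepsilon$-robust* in a market if

1. $\limsup_T|\mathbb E B_T/T-1|\le\varepsilon$ for every admissible process, and
2. the gain is at most $\varepsilon$.

The first condition says that the coin keeps its schedule. It excludes rules that deter miners by minting less.

**Reaction time.** A window of length $\tau$ that contains $k$ blocks is *$\lambda$-regular* if $k\le\lambda\tau$ (for $\lambda>1$), or if $k\ge\lambda\tau$ (for $\lambda<1$). The *reaction time* $\tau(\lambda)$ is the infimum of the $\tau_0$ with the following property. Under every admissible process, each fixed window of length at least $\tau_0$ is $\lambda$-regular with probability at least $\frac12$.

**Theorem 1.** *Fix a market with an interior miner. Fix $\lambda\in[\frac12,\frac32]\setminus\{1\}$ such that $\lambda H^*$ is in the interior of the range. As $\varepsilon\to0$, the infimum of $\tau(\lambda)$ over all $\varepsilon$-robust rules is*
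$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{I(\lambda)} .$$
*It is attained, to this order, by a rule that depends only on $\varepsilon$ and $D_0$.*

The upper bound follows from Theorems 3 and 4, applied with parameter $\varepsilon/3$. The lower bound is Theorem 6.

## 4 Robust Adjustment

### 4.1 The Evidence Rule

Fix $\varepsilon\in(0,\frac1{10}]$ and let $L=\ln(1/\varepsilon)$. Let $\Theta_+$ consist of the numbers $\frac12(1-1/L)^j$, $j\ge0$, that are at least $\varepsilon/2$. Its size $J$ is at most $L^2+1$. Put $\Theta=\Theta_+\cup(-\Theta_+)$.

Each $\theta\in\Theta$ stands for the hypothesis that blocks arrive at rate $1+\theta$ rather than $1$. Define
$$X(t)=B_t-t,\qquad Y_\theta(t)=B_t\ln(1+\theta)-\theta t,\qquad R_\theta(t)=\exp\Big(Y_\theta(t)-\inf_{s\le t}Y_\theta(s)\Big).$$
Here $X$ is the lead over the schedule. The statistic $R_\theta\ge1$ is the largest likelihood ratio in favor of $\theta$ among windows ending at $t$. The *evidence rule* is
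$$\boxed{\;D_t=D_0\,e^{S(t-)},\qquad S(t)=\varepsilon X(t)+\frac\varepsilon J\sum_{\theta\in\Theta}\operatorname{sgn}(\theta)\,R_\theta(t).\;}$$

The rule stores $O(L^2)$ numbers. Each $R_\theta$ starts at $1$, and is updated as follows:

- after time $\Delta$ without a block, $R_\theta\leftarrow\max\{1,e^{-\theta\Delta}R_\theta\}$;
- at a block, $R_\theta\leftarrow\max\{1,(1+\theta)R_\theta\}$.

The first term of $S$ is a very slow exponential rule. The sum is negligible until some likelihood ratio approaches $J/\varepsilon$, which takes time about $L/I(\lambda)$ when blocks arrive at rate $\lambda$.

Note that $S(0)=0$ and that $S$ decreases between blocks. Also
$$-\varepsilon t-\varepsilon e^{t/2}\le S(t)\le\varepsilon B_t+\varepsilon(3/2)^{B_t}.$$
Hence the intensity is bounded on bounded time intervals, and the expectations in Sections 4.2 and 4.3 are finite.

### 4.2 Profit Analysis

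Smart mining works by finding blocks when the difficulty is below its time average. The next lemma shows that, on a logarithmic scale, this is nearly impossible. It holds for every sequence of block times.

**Lemma 2.** *With the sum taken over block times $b$,*
$$\frac\varepsilon2X(T)^2\le\sum_{b\le T}S(b-)-\int_0^TS(t)\,dt+\varepsilon T+\frac32\varepsilon B_T .$$

*Proof.* Consider the potential
$$\Phi=\frac\varepsilon2X^2+\frac\varepsilon J\sum_{\theta\in\Theta}\frac{R_\theta-1}{|\theta|},$$
which satisfies $\Phi(0)=0$ and $\Phi\ge\frac\varepsilon2X^2$.

Between blocks, $X^2/2$ has derivative $-X$. The derivative of $R_\theta/|\theta|$ is at most $1-R_\theta$ for $\theta>0$, and equals $R_\theta$ for $\theta<0$. Thus $\Phi'\le-S+\varepsilon$.

At a block, $X^2/2$ increases by $X+\frac12$, where all values are taken just before the block. For $\theta>0$, the term $R_\theta/|\theta|$ increases by $R_\theta$. For $\theta<0$ it increases by at most $1-R_\theta$, because $\max\{1,(1-|\theta|)R\}\le(1-|\theta|)R+|\theta|$ when $R\ge1$. Thus $\Phi$ increases by at most $S(b-)+\frac32\varepsilon$. Adding up proves the lemma. ∎

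**The schedule.** Taking expectations in Lemma 2 gives
$$\frac{\varepsilon}{2T}\,\mathbb E X(T)^2\le\big\langle(\rho-1)S+\varepsilon+\tfrac32\varepsilon\rho\big\rangle_T .\tag{1}$$
For almost every $t$ we have $\rho=(H/D_0)e^{-S}$, with $H/D_0\in[1/\Lambda,\Lambda]$. The expression in brackets therefore tends to $-\infty$ as $S\to\pm\infty$, and it is bounded above by a constant depending on $\Lambda$. So $\mathbb EX(T)^2=O(T/\varepsilon)$, and
$$e_T:=(1+\ln\Lambda)\,\mathbb E|X(T)|/T\longrightarrow0 .\tag{2}$$

**The basic inequality.** Let $\psi(z)=e^z-1-z\ge0$. For a constant $K$ in the range, put
$$\xi_t=\ln(D_t/K),\qquad\Psi_T=\langle\rho\,\psi(\xi)+\psi(-\xi)\rangle_T\ge0 .$$
Since $H/K=\rho e^{\xi}$ and $K/D=e^{-\xi}$, we have the identity
$$(H-K)\Big(\frac1K-\frac1D\Big)=\rho\,\psi(\xi)+\psi(-\xi)+(\rho-1)\xi .$$
Now $\xi=S-\ln(K/D_0)$ and $\langle\rho-1\rangle_T=\mathbb EX(T)/T$. The left side of (1) is nonnegative, so (1) gives $\langle(\rho-1)\xi\rangle_T\ge-\frac52\varepsilon-e_T$. Hence, for every admissible process,
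$$\Big\langle(H-K)\Big(\frac1K-\frac1D\Big)\Big\rangle_T\ \ge\ \Psi_T-\tfrac52\varepsilon-e_T .\tag{3}$$

**Theorem 3.** *Under the evidence rule, $\mathbb EB_T/T\to1$ for every admissible process, and the gain in every market is at most $\frac52\varepsilon$.*

*Proof.* The first claim is (2). It implies that the steady strategy $h$ earns $V(h)$.

Take any strategy, and let $\bar h=\langle h\rangle_T$ and $K=M_0+\bar h$. The left side of (3) is then $K\langle1/D\rangle_T-\langle\rho\rangle_T$. The miner's average revenue is $\langle\rho\rangle_T-M_0\langle1/D\rangle_T$. Using (3) and $\langle\rho\rangle_T\le1+e_T$, we obtain
$$\langle h/D-ch\rangle_T\le V(\bar h)+\frac{M_0}K\Big(\frac52\varepsilon-\Psi_T\Big)+2e_T .\tag{4}$$
The right side is at most $V^*+\frac52\varepsilon+2e_T$. ∎

The same bound holds if utility is defined by $\limsup$. By Jensen's inequality it also holds for any convex cost function.

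### 4.3 Reaction Time

For $\gamma\in(0,1)$ define
$$L_\gamma=L+\ln(2J)+\ln\big(12L+\ln\Lambda+2\ln(1/\gamma)+24\big).$$
For fixed $\Lambda$ and any $\gamma\ge\varepsilon$, this is at most $L+3\ln L+O(1)$.

**Theorem 4.** *Fix an admissible process and a time $t$. With probability at least $1-\gamma$, the following holds for all $\lambda$ with $\varepsilon\le|\lambda-1|\le\frac12$. Every window that ends at $t$ and has length at least*
$$\frac{L_\gamma}{(1-1/L)\,I(\lambda)}$$
*is $\lambda$-regular.*

Since $I(\lambda)\ge(\lambda-1)^2/3$ for these $\lambda$, on the same event each such window of length $\tau\ge24L_\gamma$ contains
$$\tau\pm\max\{\varepsilon\tau,\sqrt{6L_\gamma\tau}\}$$
blocks. For $\tau\le1/\varepsilon^2$, this is within a factor $O(\sqrt{L_\gamma})$ of the fluctuation of a Poisson process of rate exactly one.

We will show that no $R_\theta$ becomes much larger than $J/\varepsilon$. The obstacle is cancellation. A miner might try to inflate statistics of both signs together while keeping $S$ moderate. The next lemma rules this out: a large statistic forces a large swing of $S$.

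An *instant* is a time $r$, or the left limit $b-$ at a block time. We identify $0-$ with $0$. A time $q$ is *quiet* if there is no block in $(q,q+\frac12)$.

**Lemma 5.** *Suppose $R_\theta(t)\ge4$. There are $t_0\in[0,t]$ and nonnegative $b,q\in[t_0-\frac12,t]$, where $b$ is a block time or $0$, and $q$ is quiet or $0$, such that*
$$\frac{\varepsilon}{2J}R_\theta(t)+\frac{\varepsilon|\theta|}3(t-t_0)-5\varepsilon\le S(b-)-S(q).$$

*Proof.* Let $\sigma=\operatorname{sgn}\theta$. We use three facts about instants $r\le w$.

- (F1) $Y_\phi(w)-Y_\phi(r)\le\phi\,(X(w)-X(r))$, because $\ln(1+\phi)\le\phi$.
- (F2) The map $\phi\mapsto Y_\phi(w)-Y_\phi(r)$ is concave and vanishes at $0$.
- (F3) If $Y_\theta(w)\ge Y_\theta(r)$, then $\sigma(X(w)-X(r))\ge|\theta|(w-r)/3$. This holds because $\sigma\big(\theta/\ln(1+\theta)-1\big)\ge|\theta|/3$ for $|\theta|\le\frac12$.

**A comparison.** Suppose that instants $v\le w$ satisfy:

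- (a) $R_\phi(v)\le2$ for all $\phi\in\Theta$ with $\phi/\theta\ge1$;
- (b) $Y_\theta(w)\ge Y_\theta(v)$;
- (c) $\sigma(X(w)-X(r))\ge-1$ for all instants $r$ between $v$ and $w$.

We claim that
$$\sigma(S(w)-S(v))\ge\frac\varepsilon JR_\theta(w)+\varepsilon\sigma(X(w)-X(v))-3\varepsilon .\tag{5}$$
To see this, note that
$$R_\phi(w)=\max\Big\{R_\phi(v)e^{Y_\phi(w)-Y_\phi(v)},\ \sup_{v\le r\le w}e^{Y_\phi(w)-Y_\phi(r)}\Big\},$$
and consider three kinds of $\phi$.

If $0<\phi/\theta<1$, then (b) and (F2) give $Y_\phi(w)\ge Y_\phi(v)$, so $R_\phi(w)\ge R_\phi(v)$. If $\phi/\theta\ge1$, then $R_\phi(w)-R_\phi(v)\ge R_\phi(w)-2$ by (a). If $\phi/\theta<0$, then (b) and (F2) give $Y_\phi(w)\le Y_\phi(v)$, while (c) and (F1) bound the supremum by $e^{1/2}$. In this last case $R_\phi(w)\le R_\phi(v)+1$. Summing over $\phi$ gives (5).

It remains to find $v$ and $w$ that satisfy (a), (b), (c) and
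$$R_\theta(w)\ge\tfrac12R_\theta(t),\qquad\sigma(X(w)-X(v))\ge\tfrac{|\theta|}3(t-t_0)-\tfrac32 .\tag{6}$$

**The case $\theta>0$.** Here $Y_\theta$ decreases between blocks. Since $R_\theta(t)>1$, its infimum on $[0,t]$ is attained at $t_0-$ for some block time $t_0$. By (F2), $R_\phi(t_0-)=1$ for all $\phi\ge\theta$.

Let $v=q=\max\{0,t_0-\frac12\}$. A block at $r\in(v,t_0)$ would give
$$Y_\theta(t_0-)-Y_\theta(r-)\ge\ln(1+\theta)-\theta/2>0,$$
contradicting minimality. So $q$ is quiet or $0$. It also follows that $R_\phi(v)\le e^{\phi/2}\le2$ for $\phi\ge\theta$, which is (a).

Let $b$ be a block time that maximizes $X$ on $[t_0,t]$, and let $w=b-$. On $[v,t_0)$ we have $X\le X(t_0-)+\frac12<X(t_0)$. So $b$ maximizes $X$ on all of $[v,t]$, which gives (c).

By (F1), $Y_\theta(b)\ge Y_\theta(t)$. Hence
$$Y_\theta(w)-Y_\theta(t_0-)\ge\ln R_\theta(t)-\ln\tfrac32,\qquad Y_\theta(v)-Y_\theta(t_0-)\le\tfrac14 .$$
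These give (b) and the first part of (6). Finally, $X(w)-X(v)\ge X(t)-X(t_0-)-\frac32$, and (F3) gives the second part.

**The case $\theta<0$.** Now $Y_\theta$ increases between blocks. Its infimum on $[0,t]$ is attained at some $t_0$ that is a block time or $0$. By (F2), $R_\phi(t_0)=1$ for all $\phi\le\theta$. Let $b=t_0$ and $v=t_0-$. Then $R_\phi(v)\le1/(1+\phi)\le2$ for these $\phi$, which is (a).

Let $z$ be an instant that minimizes $X$ on $[t_0,t]$. By (F1),
$$Y_\theta(z)\ge Y_\theta(t)\ge Y_\theta(t_0)+\ln4 .$$
Since $Y_\theta$ grows at speed at most $\frac12$, we have $z>t_0+2$. Let $w=q=z-\frac12$. A block at $r\in(w,z)$ would give $X(r-)<X(z)$, so $q$ is quiet and $X(w)=X(z)+\frac12$. Moreover,
$$Y_\theta(w)-Y_\theta(t_0)\ge\ln R_\theta(t)-\tfrac14,\qquad Y_\theta(v)-Y_\theta(t_0)\le\ln2 .$$
These give (b) and the first part of (6). Condition (c) holds for $r\ge t_0$ by the choice of $z$, and for $r=v$ by (b) and (F1). Finally, $X(v)-X(w)\ge X(t_0)-X(t)-\frac32$, and (F3) gives the second part of (6).

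In both cases $\sigma(S(w)-S(v))=S(b-)-S(q)$, so (5) and (6) prove the lemma. ∎

*Proof of Theorem 4.* Blocks are unlikely to be found at a very high difficulty, and quiet periods are unlikely at a very low one. To quantify this, let $y_n=50n^3/\gamma$ for $n\ge1$, and consider two bad events.

The first is that a block in $[t-n,t]$ is found at difficulty above $y_nH_{\rm hi}$. Such blocks have intensity at most $1/y_n$, so this event has probability at most $n/y_n$.

The second is that a quiet $q\in[t-n,t]$ has $D_0e^{S(q)}<H_{\rm lo}/y_n$. Put $i=\lceil4q\rceil$. Since $S$ decreases between blocks, the same inequality holds at time $i/4$, and there is no block in $(i/4,(i+1)/4]$. Given the inequality at $i/4$, the intensity exceeds $y_n$ until the next block. For each $i$ the probability is therefore at most $e^{-y_n/4}\le4/y_n$. There are at most $6n$ relevant values of $i$.

The total probability of all bad events is at most $\sum_n25n/y_n<\gamma$. Assume that none occurs.

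Suppose $R_\theta(t)\ge4$. Apply Lemma 5 and take $n=\lceil t-t_0+\frac12\rceil$, so that $b,q\in[t-n,t]$. Then
$$S(b-)-S(q)\le\ln\Lambda+2\ln y_n .$$
This also covers $b=0$ and $q=0$, because $D_0$ is in the range. Using $|\theta|\ge\varepsilon/2$ and $t-t_0\ge n-\frac32$, we get
$$\frac\varepsilon{2J}R_\theta(t)\le\ln\Lambda+2\ln\frac{50}\gamma+\Big(6\ln n-\frac{\varepsilon^2n}6\Big)+\frac{\varepsilon^2}4+5\varepsilon .$$
The bracket is at most $12L+6\ln36-6$. So the right side is at most $12L+\ln\Lambda+2\ln(1/\gamma)+24$. Hence $\ln R_\theta(t)\le L_\gamma$ for every $\theta\in\Theta$, the case $R_\theta(t)<4$ being trivial.

Given $\lambda$, choose $\theta\in\Theta$ with $\theta/(\lambda-1)\in[1-1/L,1]$. The function $\phi\mapsto\lambda\ln(1+\phi)-\phi$ is concave, vanishes at $0$, and equals $I(\lambda)$ at $\lambda-1$. Its value at $\theta$ is thus at least $(1-1/L)I(\lambda)$. If a window of length $\tau$ ending at $t$ has $k$ blocks and is not $\lambda$-regular, then
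$$L_\gamma\ge\ln R_\theta(t)\ge k\ln(1+\theta)-\theta\tau>\tau(1-1/L)I(\lambda).$$
So the window is shorter than the stated length. ∎

### 4.4 No Rule Reacts Faster

A rule that reacts to a real change must sometimes react to luck. We give one strategy that collects a profit from these false alarms against every rule. The strategy looks only at the current difficulty.

**Theorem 6.** *Fix a market with an interior miner, and a positive $\lambda\ne1$ such that $\lambda H^*$ is in the interior of the range. Every $\varepsilon$-robust rule satisfies*
$$\tau(\lambda)\ge(1-o(1))\frac{\ln(1/\varepsilon)}{I(\lambda)},$$
*where the $o(1)$ term does not depend on the rule. Every $0$-robust rule has $\tau(\lambda)=\infty$.*

*Proof.* Choose the unit of hashing so that $H^*=1$. Then $c=M_0<1$ and $V^*=(1-M_0)^2$. Let $p_t=1/D_t$ be the revenue per hash. With $H=M_0+h$ and $\rho=Hp$, expanding both sides verifies the identity
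$$hp-ch=V^*+(1-M_0)(\rho-1)+M_0(H-1)(p-1).\tag{7}$$
Under an $\varepsilon$-robust rule, steady strategies earn at most $V^*+\varepsilon$, so all strategies earn at most $V^*+2\varepsilon$. The middle term of (7) averages to at least $-\varepsilon$ in the limit. Thus every strategy satisfies
$$\liminf_T\big\langle(H-1)(p-1)\big\rangle_T\le3\varepsilon/M_0 .\tag{8}$$
This step accounts for all effects of the miner's actions on future difficulties.

**The strategy.** Fix $a>0$ with $[1-a,1+a]\subseteq[M_0,M_0+m]$. Fix a small $\eta>0$. Let $\mu=\lambda/(1-2\eta)$ if $\lambda>1$, and $\mu=\lambda/(1+2\eta)$ if $\lambda<1$. For small $\eta$, the rate $\mu$ is in the range. The constants below depend only on the market, $\lambda$ and $\eta$.

Call a time *mispriced* if $|p_t-1|>\eta$. The miner sets
$$H_t=\begin{cases}1+a\operatorname{sgn}(p_t-1)&\text{at mispriced times,}\\1&\text{otherwise.}\end{cases}$$
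Then $(H-1)(p-1)=ag$, where $g_t=|p_t-1|$ at mispriced times and $g_t=0$ otherwise. Let $P$ be the resulting law of the block times.

Fix a window $(s,s+\tau]$ with $\tau>\tau(\lambda)$. Let $F$ be the event $\int_s^{s+\tau}g\,dt\ge1$. Let $\zeta$ be the first time at which $\int_s^\zeta g\,dt=1$, or $s+\tau$ if there is no such time in the window. Then $F$ is determined at time $\zeta$, and
$$\int_s^\zeta p\,dt\le(1+\eta)\tau+1 .\tag{9}$$

**After a real change, $F$ is likely.** Let $Q$ be the law when the hash rate follows the strategy until $s$ and equals $\mu$ afterwards. This process is admissible. By (9), the stopped martingale
$$Z=B_\zeta-B_s-\mu\int_s^\zeta p\,dt$$
has $Q$-variance $O(\tau)$.

Outside $F$ we have $\zeta=s+\tau$ and $|\int_s^\zeta p\,dt-\tau|\le\eta\tau+1$. By the choice of $\mu$, the window can then be $\lambda$-regular only if $|Z|=\Omega(\tau)$. By Chebyshev's inequality this has probability $O(1/\tau)$. The window is $\lambda$-regular with probability at least $\frac12$, so
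$$Q(F)\ge\tfrac12-O(1/\tau).$$

**Without a change, $F$ is not too unlikely.** Up to time $\zeta$, the two laws have intensities $\mu p$ and $Hp$ after $s$, where $H$ denotes the strategy above. The ratio of these intensities is bounded above and below, and their integrals are bounded by (9). The likelihood ratio formula for point processes [3, Ch. VI] gives the density $W=dQ/dP$ on the history up to $\zeta$:
$$\ln W=\int_s^\zeta\ln\frac\mu H\,dB-\int_s^\zeta(\mu-H)p\,dt=\int_s^\zeta\ln\frac\mu H\,(dB-\mu p\,dt)+\int_s^\zeta H\,I\Big(\frac\mu H\Big)p\,dt .$$
On the right, the first integral has $Q$-mean zero and $Q$-variance $O(\tau)$. In the second, times that are not mispriced contribute at most $(1+\eta)\tau I(\mu)$. At mispriced times $p\le(1+1/\eta)g$, so these contribute $O(1)$. Therefore
$$\ln W\le(1+\eta)\tau I(\mu)+\tau^{2/3}$$
with $Q$-probability $1-O(\tau^{-1/3})$. For all $\tau$ above a constant $\tau_1$, it follows that
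$$P(F)=\mathbb E_Q[\mathbf 1_F/W]\ge\tfrac14\exp\big(-(1+\eta)\tau I(\mu)-\tau^{2/3}\big).$$

**Adding up.** This bound holds for every $s$. Apply it to consecutive windows and use (8). For every $\tau>\max\{\tau(\lambda),\tau_1\}$,
$$\frac{3\varepsilon}{M_0}\ge\frac a{4\tau}\exp\big(-(1+\eta)\tau I(\mu)-\tau^{2/3}\big).$$
If $\varepsilon=0$, no finite $\tau$ satisfies this. As $\varepsilon\to0$, it gives
$$\tau(\lambda)\ge(1-o(1))\frac{\ln(1/\varepsilon)}{(1+\eta)I(\mu)} .$$
Letting $\eta\to0$, so that $\mu\to\lambda$, completes the proof. ∎

### 4.5 Comparison with the Exponential Rule

**Proposition 7.** *In the setting of Theorem 6, the real-time exponential rule $D_t=H^*e^{X(t-)/N}$, $N\ge1$, has gain $\Omega(1/N)$. For large $N$, its reaction time is $\Omega(N)$. It is therefore $\varepsilon$-robust for small $\varepsilon$ only with reaction time $\Omega(1/\varepsilon)$.*

*Proof.* Normalize $H^*=1$. The proofs of Lemma 2 and (2), with the statistics $R_\theta$ removed, show that $\mathbb EB_T/T\to1$.

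Let the miner play $H=1+a\operatorname{sgn}(p-1)$. Between blocks, $\ln p$ grows at speed $1/N$. Each gap between blocks thus contains at most half a time unit with $|\ln p|\le1/(4N)$. So in the long run $|p-1|\ge1/(5N)$ at least half of the time. By (7), the gain is at least $M_0a/(10N)$.

Now run the constant rate $\mu$ of the previous proof on $(0,\tau]$, with $\tau=\alpha N$ for a small constant $\alpha$. If $\lambda<1$, then $X\ge-\tau$ gives $p\le e^\alpha$ throughout. If $\lambda>1$ and the window is $\lambda$-regular, then $X\le\lambda\tau$ gives $p\ge e^{-\lambda\alpha}$ throughout. In both cases, regularity requires $B_\tau$ to differ from $\mu\int_0^\tau p\,dt$ by $\Omega(\tau)$. Since $p\le e^\alpha$ always, this difference has variance $O(\tau)$. So the window is regular with probability $O(1/\tau)$. ∎

## 5 Coin Security and the Response of Other Miners

Goren and Spiegelman point out two further dangers: other miners may join the attack, and entrants attracted by the cheap epochs may deepen the oscillation. We examine both under the evidence rule.

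**Equilibrium.** Take $n\ge2$ miners with capacities $m_i>0$ and costs $c_i>0$. Let $H^*$ now denote a solution of
$$\sum_i\min\{m_i/H,\ (1-c_iH)^+\}=1,$$
and let $h_i^*=\min\{m_i,\,H^*(1-c_iH^*)^+\}$. A solution exists because the sum falls continuously from $n$ to $0$. These are the equilibrium rates of the static proportional contest; compare [1].

**Corollary 8.** *Under the evidence rule, the steady profile $(h_i^*)$ is a $\frac52\varepsilon$-Nash equilibrium against all adaptive deviations.*

*Proof.* The rivals of miner $i$ have constant rate $H^*-h_i^*>0$. Its function $V$ is concave, with derivative $(H^*-h_i^*)/(H^*)^2-c_i$ at $h_i^*$. By the definition of $h_i^*$, this point maximizes $V$ on $[0,m_i]$. Apply Theorem 3, whose bound does not depend on the range. ∎

In the break-even economy, $c_i=(1-y_i)/M$. If $x_i\le y_i$ for all $i$, then $H^*=M$, and the profile is the full-capacity "desired equilibrium" of [6]. In general $H^*\ge(1-\max_ix_i)M$, because for smaller $H$ the $i$-th term of the sum exceeds $x_i$ for every $i$.

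**Entrants and cheap periods.** The small remaining gain cannot pay for large swings of the difficulty. Nor can price-taking miners sustain such swings.

**Corollary 9.** *Under the evidence rule, suppose that one of the following holds.*

1. *A miner facing steady rivals uses a strategy with utility at least $V^*$, and $K=\langle H\rangle_T$.*
2. *The process is admissible, and for some $K$ in the range, $H_t\ge K$ whenever $D_t<K$ and $H_t\le K$ whenever $D_t>K$.*

*Then for $0<\delta\le1$, the expected fraction of $[0,T]$ in which $|\ln(D_t/K)|>\delta$ is at most $8\varepsilon/\delta^2+o(1)$ as $T\to\infty$. The same bound holds for the expected number of blocks per unit time found at such difficulties.*

*Proof.* In the first case, (4) gives $\limsup\Psi_T\le\frac52\varepsilon$. In the second case the left side of (3) is nonpositive, which gives the same bound. Finally, $\psi(z)\ge\delta^2/3$ whenever $|z|>\delta$. ∎

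The second case covers every hash supply that is a nonincreasing function of the difficulty with values in the range. The supply may be arbitrarily elastic, and even discontinuous.

**Coin security.** Fix $\delta\in[\varepsilon,\frac13)$, and split time into windows of length $\tau=L_\gamma/((1-1/L)I(1-\delta))$. By Theorem 4, each window has at least $(1-\delta)\tau$ blocks with probability at least $1-\gamma$. In either case of Corollary 9, Markov's inequality shows that at most an $8\varepsilon/\delta^3$ expected long-run fraction of the windows contain more than $\delta\tau$ blocks of difficulty below $e^{-\delta}K$.

Hence, apart from an expected long-run fraction $\gamma+8\varepsilon/\delta^3$, every window adds at least
$$(1-2\delta)e^{-\delta}K\tau\ge(1-3\delta)K\tau$$
work to the chain. For fixed $\delta$ and $\gamma=\varepsilon$, these windows have length $O(\log(1/\varepsilon))$, and the exceptional fraction is $O(\varepsilon)$. Under smart mining against Bitcoin, by contrast, the chain is underprotected in every second epoch.

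## 6 Discussion

Discrete blocks do impose a cost, as [6] suggested. Against an interior miner, no rule that keeps the schedule and has a finite reaction time makes steady mining exactly optimal. But the unavoidable gain is exponentially small in the reaction time, and an explicit rule attains the optimal exponent.

The gain is measured in the long run, as in [6], and in units of the coin's total reward flow. Over a finite horizon $T\ge L$, the bound (4) has the additional term $2e_T$. Integrating the tail bound on $R_\theta(T)$ from the proof of Theorem 4 shows that this term is $O(\varepsilon+\sqrt{L/T})$ for a fixed range. Corollary 8 exhibits a steady approximate equilibrium, and it does not exclude other equilibria, such as collusive ones.

The model also leaves out forks, block withholding, fees and false timestamps. Section 5 bounds the work added to the chain and is not a proof of consensus security. Like other real-time rules [4, 8], the evidence rule lowers the difficulty while a block is being sought, so a deployment would have to address timestamp accuracy. Whether the same tradeoff can be achieved with a difficulty that changes only at blocks, or with adversarial timestamps, remains open.
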